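# A SHORT PROOF OF A SEQUENTIAL APPROXIMATION THEOREM FOR ELLIPTIC QUASI-VARIATIONAL INEQUALITIES WITH GRADIENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elliptic quasi-variational inequality (QVI) with a uniformly monotone operator and a uniformly positive gradient bound is approximated by variational inequalities in which the bound is frozen at the previous iterate. Hintermüller and Rautenberg proved that, if the data converge suitably and the iterates satisfy an invariance hypothesis, then the closed convex hull of their cluster points contains a solution of the QVI. A short proof of this theorem is given. One elementary estimate, which needs no growth condition on the operator, replaces the entire passage to the limit in the variational inequalities. Solvability of monotone variational inequalities and Schauder's theorem are the only results quoted. The argument also shows that the compactness assumption on the limiting constraint map is redundant.

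**Key words.** quasi-variational inequality, gradient constraints, monotone operator, continuous convergence, fixed point

**AMS subject classifications.** 47J20, 49J40, 47H10

## 1. Introduction.

In a quasi-variational inequality (QVI) the feasible set depends on the unknown. Such problems go back to the work of Bensoussan and Lions on impulse control [3]. Pointwise bounds on the gradient occur in models of superconductors [8], sandpiles, and elastoplastic bodies; see [6] and the survey [10].

Existence for elliptic problems of this kind was obtained by Kunze and Rodrigues [6] from Mosco convergence of the feasible sets and Schauder's theorem. Mosco convergence under gradient constraints is studied further in [2, 7]. A second approach estimates the distance between the solutions of two variational inequalities (VIs) by testing each VI with a rescaled solution of the other. This device comes from Rodrigues and Santos [9] and Santos [12]. It gives short existence proofs for a fixed operator of $p$-Laplace type [10, Theorems 2 and 6] and for a fixed linear operator [11, Theorems 2.2 and 4.1].

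Hintermüller and Rautenberg [4] considered the iteration that freezes the gradient bound at the previous iterate, with the operator, the load, and the constraint map all changing from step to step. Their main result, [4, Theorem 4.5], locates a solution of the QVI in the closed convex hull of the cluster points of the iterates. It assumes uniformly monotone operators, uniformly positive bounds, convergent data, and an invariance condition called hypothesis A1. We know of no other proof of that theorem in its full generality. The proof in [4] derives a stability estimate from a growth condition and uses it to produce Cauchy sequences. Their limits are then identified by almost everywhere convergence, recovery sequences, and demicontinuity.

In this paper we prove the theorem without these steps. We keep the rescaled test functions of [9, 12], but arrange that the resulting error pairs each solution with its own residual. The operator then enters the error with a favorable sign and can be discarded. We apply the estimate directly to an approximate VI and the limit VI, so that no limit remains to be identified. The concluding invariance argument is the one in [4].

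Section 2 fixes the setting and states the two classical results we use. Section 3 contains the complete proof, and section 4 compares it with the earlier arguments. Appendix A, on which the proof does not depend, explains why hypothesis A1 and a topological fixed-point theorem remain.

**Notation.** We write $|\cdot|_X$ for the norm of a Banach space $X$, $\bar B_R(0)$ for the closed ball of radius $R$ about the origin, and $\overline{\mathrm{co}}$ for the closed convex hull. Convergence always means norm convergence. The set of subsequential limits of $\{u_n\}$ is $\{u_n\}^*$. For sets $M_n\subset X$, we let $\operatorname{Liminf}_{n\to\infty}M_n$ consist of those $x$ with $\operatorname{dist}(x,M_n)\to0$. A map is *compact* if it sends bounded sets to relatively compact sets.

## 2. Problem formulation.

Fix a bounded domain $\Omega\subset\mathbb R^l$, an exponent $1<p<\infty$, and $\nu>0$. Let $W=W_0^{1,p}(\Omega)$ carry the norm $|v|_W=|\nabla v|_{L^p(\Omega)^l}$, and let $(\cdot,\cdot)$ be the pairing of its dual $W'$ with $W$. Put

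$$L^\infty_\nu(\Omega)=\{\varphi\in L^\infty(\Omega):\varphi\ge\nu\text{ a.e.}\},\qquad K(\varphi)=\{v\in W:|\nabla v|\le\varphi\text{ a.e.}\}.$$

Given a closed convex set $C\subset W$, a map $\Phi:C\to L^\infty_\nu(\Omega)$, an operator $A:W\to W'$, and $f\in W'$, the problem is

$$\text{find } u\in C \text{ with } u\in K(\Phi(u)):\quad (A(u)-f,v-u)\ge0\quad\forall v\in K(\Phi(u)).\tag{QVI}$$

Our hypotheses on the operator are the following.

**H0.** $A(0)=0$.

**H1.** For some $c>0$ and $r>1$, we have $(A(u)-A(v),u-v)\ge c|u-v|_W^r$ for all $u,v\in W$.

**H2.** For every $v\in W$, the function $u\mapsto(A(u),v)$ is continuous on each finite dimensional subspace of $W$.

We quote two classical theorems, both of which are also used in [4].

- *Solvability of monotone VIs* [5, Chapter III]. Let $K$ be a nonempty, bounded, closed, convex subset of a reflexive Banach space $X$, and let $B:X\to X'$ be monotone and satisfy **H2** on $X$. Then some $u\in K$ satisfies $(B(u),v-u)\ge0$ for all $v\in K$.
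- *Schauder's theorem* [13]. A continuous compact map of a nonempty, bounded, closed, convex subset of a Banach space into itself has a fixed point.

Under **H1** and **H2**, the first theorem provides a solution of

$$u\in K(\varphi):\quad(A(u)-f,v-u)\ge0\quad\forall v\in K(\varphi)\tag{2.1}$$

for each $\varphi\in L^\infty_\nu(\Omega)$. The solution is unique by **H1**, and we call it $S(A,f,\varphi)$. Thus $u\in C$ solves (QVI) exactly when $u=S(A,f,\Phi(u))$.

## 3. Fixed-point iteration.

We begin with the estimate on which the proof rests.

**LEMMA 3.1.** *For $i=1,2$, let $A_i$ satisfy* **H0**–**H2** *with the same $c$ and $r$, let $\varphi_i\in L^\infty_\nu(\Omega)$, and let $|f_i|_{W'}\le cR^{r-1}$, where $R\ge0$. Then the solutions $u_i=S(A_i,f_i,\varphi_i)$ lie in $\bar B_R(0)$, and*

$$c|u_1-u_2|_W^r\le2R\big(|A_2(u_1)-A_1(u_1)|_{W'}+|f_1-f_2|_{W'}\big)+\frac{2cR^r}{\nu}|\varphi_1-\varphi_2|_{L^\infty(\Omega)}.\tag{3.1}$$

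*Proof.* Let $\lambda_i=f_i-A_i(u_i)$, so that (2.1) reads $(\lambda_i,v)\le(\lambda_i,u_i)$ for all $v\in K(\varphi_i)$. The choice $v=0$, together with **H0** and **H1**, gives

$$0\le(\lambda_i,u_i)\le cR^{r-1}|u_i|_W-c|u_i|_W^r.$$

Hence $|u_i|_W\le R$ and $(\lambda_i,u_i)\le cR^r$.

Put $\epsilon=|\varphi_1-\varphi_2|_{L^\infty(\Omega)}/\nu$ and let $\{i,j\}=\{1,2\}$. Since $\varphi_j\le\varphi_i+\epsilon\nu\le(1+\epsilon)\varphi_i$, we may choose $v=u_j/(1+\epsilon)$, and obtain

$$(\lambda_i,u_j-u_i)\le\epsilon(\lambda_i,u_i)\le\epsilon cR^r.\tag{3.2}$$

The two inequalities (3.2) add up to $(\lambda_2-\lambda_1,u_1-u_2)\le2\epsilon cR^r$. Now pair the identity

$$A_2(u_1)-A_2(u_2)=\big(A_2(u_1)-A_1(u_1)\big)+(f_1-f_2)+(\lambda_2-\lambda_1)$$

with $u_1-u_2$. By **H1** and $|u_1-u_2|_W\le2R$, this yields (3.1). ∎

The next two definitions are those of [4, Definitions 4.2 and 4.4].

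**DEFINITION 3.2.** *Let $G,G_n$ map a closed subset $C$ of a Banach space into a Banach space. We write $G_n\xrightarrow{\mathsf c}G$ (continuous convergence) if*

(a) *$\{G_n(w_n)\}$ has a convergent subsequence whenever $\{w_n\}\subset C$ is bounded;*

(b) *$G_n(w_n)\to G(w)$ whenever $w_n\to w$ in $C$.*

For data $(A_n,f_n,\Phi_n)$ and $(A,f,\Phi)$ as in section 2, we abbreviate

$$T_n(v)=S(A_n,f_n,\Phi_n(v)),\qquad T(v)=S(A,f,\Phi(v)),\qquad v\in C.$$

**DEFINITION 3.3.** *A sequence $u_n=T_n(u_{n-1})$ in $C$ satisfies hypothesis* A1 *if*

$$\operatorname{Liminf}_{n\to\infty}T_n\big(\overline{\mathrm{co}}\,\{u_n\}^*\big)\subset\overline{\mathrm{co}}\;T\big(\{u_n\}^*\big).$$

We can now state and prove the main result.

**THEOREM 3.4.** *Let $A$ and $A_n$, $n\in\mathbb N$, satisfy* **H0**–**H2** *with the same $c$ and $r$. Let $f_n\to f$ in $W'$, and put $R=\sup_n(|f_n|_{W'}/c)^{1/(r-1)}$. Let $C\subset W$ be closed and convex with $C\supset\bar B_R(0)$, and let $\Phi,\Phi_n:C\to L^\infty_\nu(\Omega)$. Assume that*

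$$A_n(v)\to A(v)\ \text{ in } W' \text{ for each } v\in W,\qquad \Phi_n\xrightarrow{\mathsf c}\Phi\ \text{ as maps into } L^\infty(\Omega).$$

*Then, for each $u_0\in C$, the iterates $u_n=S(A_n,f_n,\Phi_n(u_{n-1}))$ are well defined. If they satisfy hypothesis* A1, *then $\overline{\mathrm{co}}\,\{u_n\}^*$ contains a solution of* (QVI). *If, moreover, $\{u_n\}^*=\{u^*\}$, then $u^*$ is this solution and a subsequence of $\{u_n\}$ converges to it in $W$.*

*Proof.* The norms of $f_n$ and $f$ are at most $cR^{r-1}$. By Lemma 3.1, the maps $T_n$ and $T$ therefore send $C$ into $\bar B_R(0)\subset C$. In particular, $\{u_n\}$ is well defined and bounded.

*Step 1: $T_n\xrightarrow{\mathsf c}T$.* Let $\{w_n\}\subset C$, and suppose that $\Phi_n(w_n)\to\varphi$ along an infinite set $N\subset\mathbb N$. Then $\varphi\in L^\infty_\nu(\Omega)$. With the fixed element $y=S(A,f,\varphi)$, estimate (3.1) gives

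$$c|y-T_n(w_n)|_W^r\le2R\big(|A_n(y)-A(y)|_{W'}+|f-f_n|_{W'}\big)+\frac{2cR^r}{\nu}|\varphi-\Phi_n(w_n)|_{L^\infty(\Omega)}.$$

Hence $T_n(w_n)\to S(A,f,\varphi)$ along $N$. Both (a) and (b) thus carry over from $\Phi_n,\Phi$ to $T_n,T$. Constant sequences in (b) show that $T_n\to T$ pointwise.

*Step 2: $T$ is continuous and compact.* Let $\{v_k\}\subset C$ be bounded. Choose $n_1<n_2<\cdots$ with $|T_n(v_k)-T(v_k)|_W\le1/k$ for all $n\ge n_k$. Set $w_n=v_k$ for $n_k\le n<n_{k+1}$, and $w_n=v_1$ for $n<n_1$. Then

$$T_n(w_n)-T(w_n)\to0,$$

and $\{T(w_n)\}$ is the sequence $\{T(v_k)\}$ with each term repeated finitely often. So $\{T(v_k)\}$ has a convergent subsequence by (a), and by (b) it converges to $T(v)$ if $v_k\to v$.

*Step 3: $T$ has a fixed point in $M=\overline{\mathrm{co}}\,L$, where $L=\{u_n\}^*$.* Property (a) with $w_n=u_{n-1}$ shows that $L\neq\emptyset$. Let $v\in L$, say $u_{n-1}\to v$ along an infinite set $N$. Apply (b) with $w_n=u_{n-1}$ for $n\in N$ and $w_n=v$ otherwise. This gives $u_n\to T(v)$ along $N$, so $T(L)\subset L$. Using in turn pointwise convergence, hypothesis A1, and this inclusion, we find

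$$T(M)\subset\operatorname{Liminf}_{n\to\infty}T_n(M)\subset\overline{\mathrm{co}}\;T(L)\subset M.$$

The set $M$ is nonempty, bounded, closed, and convex. By Step 2 and Schauder's theorem, $T$ has a fixed point in $M$, and this point solves (QVI). If $L=\{u^*\}$, then $M=\{u^*\}$, and $u^*$ is a subsequential limit by the definition of $L$. ∎

*Remark 1 (Theorem 3.4 contains [4, Theorem 4.5]).* The conclusions agree, and the hypotheses differ in two places. First, $\Phi$ is also assumed compact in [4]. Second, the operators $A_n$ are assumed there to converge to $A$ uniformly on bounded sets and to satisfy, with common parameters, **H1**, **H2**, and the growth condition

$$|(A_n(u),v)|\le|u|_W^{r'}F(|v|_W)\quad\forall u,v\in W.\tag{3.3}$$

Here $0<r'<r$, and $F$ is continuous and nondecreasing with $F(0)=0$. Setting $u=0$ in (3.3) gives **H0** for $A_n$. Properties **H0** and **H1** pass to pointwise limits, and **H2** passes to limits that are uniform on bounded sets. So $A$ satisfies **H0**–**H2** as well, and Theorem 3.4 applies.

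*Remark 2.* Step 2 uses only Definition 3.2, so it shows that $G_n\xrightarrow{\mathsf c}G$ always makes $G$ continuous and compact. The continuity of $G$ and the diagonal argument are classical; see [1]. Compactness is attributed in [4] to Wolf [14] when (a) holds along every subsequence, and is left undecided there for (a) as stated. Repeating each $v_k$ avoids the stronger condition.

## 4. Discussion.

The simplification has two sources. The first is (3.2). In [4, Lemma 4.1], [10, Theorem 2], and [11, Theorem 2.2], rescaling leaves mixed terms of the form $(A_i(u_i),u_j)$, which are controlled by an upper bound on the operator. Multiplying the tested inequality by $1+\epsilon$ leaves instead the term $-\epsilon(A_i(u_i),u_i)$, which is nonpositive. The line that proves the a priori bound then also bounds the error, and (3.3) is not needed.

The second is that the limit VI is itself one of the two problems compared. The operators have to be compared only at its solution $y$, and the limit is known from the outset. Our Step 1 thereby replaces the following parts of Steps 1, 2, 2.1, and 2.2 in [4]:

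- the two Cauchy sequence arguments;
- the proof of feasibility by almost everywhere convergence of gradients;
- the construction of a recovery sequence for every test function;
- the theorem that monotone hemicontinuous operators are demicontinuous;
- the weak passage to the limit in the VI.

A proof through Mosco convergence would keep most of this work. One has to verify both Mosco conditions [7, Propositions 2.2 and 2.3], extract a weak limit, identify it by Minty's lemma, and then recover strong convergence, as in the proof of [10, Theorem 4]. In section 3, once $S$ is defined, the weak topology plays no role. The only facts used about the constraints are $0\in K(\varphi_i)$ and $K(\varphi_j)\subset(1+\epsilon)K(\varphi_i)$.

## Appendix A. The role of hypothesis A1 and of Schauder's theorem.

Let $\Sigma=\{s\in\mathbb R^m:s_i\ge0,\ \sum_i s_i=1\}$, where $m\ge2$, and let $e_1,\dots,e_m$ be its vertices.

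**PROPOSITION A.1.** *Let $p=2$, $\nu=1$, and $C=W$, and let $g:\Sigma\to\Sigma$ be continuous. There are data $A,f,\Phi$, with $A=-\Delta$ and $\Phi$ continuous and compact, and an injective affine map $E:\Sigma\to W$ such that $T\circ E=E\circ g$.*

*Proof.* Take disjoint balls $B_i\Subset\Omega$ with centers $x_i$ and radius $\rho$, and let $d_i(x)=\max(0,\rho-|x-x_i|)$. Put

$$E(s)=\sum_i(1+s_i)d_i,\qquad d=2\sum_id_i,\qquad f=A(d).$$

Let $P$ be the metric projection of the Hilbert space $W$ onto $E(\Sigma)$. The map

$$\Phi(v)=1+\sum_ig_i(E^{-1}Pv)\,\chi_{B_i}$$

is continuous and compact. Moreover, $S(A,f,\varphi)$ minimizes $\int_\Omega|\nabla v-\nabla d|^2\,dx$ over $K(\varphi)$. If $\varphi=1+\sum_it_i\chi_{B_i}$ with $t\in\Sigma$, then $E(t)$ is feasible and minimizes the integrand at almost every point. Hence $S(A,f,\varphi)=E(t)$, and the claim follows with $t=g(s)$. ∎

Taken independent of $n$, these data meet all assumptions of Theorem 3.4 and of [4, Theorem 4.5], except possibly A1.

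*Example A.2 (hypothesis A1 cannot be omitted).* Let $m=3$ and $g(s)=(s_2-\mu,\,s_1-\mu,\,s_3+2\mu)$, where $\mu=\min(s_1,s_2)$. This map exchanges $e_1$ and $e_2$ and fixes no point of the segment between them. For $u_0=E(e_1)$, the set $\overline{\mathrm{co}}\,\{u_n\}^*$ therefore contains no solution of (QVI).

*Example A.3 (the theorem implies Brouwer's theorem).* Suppose that $h:\Sigma\to\Sigma$ is continuous and has no fixed point. Then $h_i(e_i)<1$, so the vertices have disjoint relatively open neighborhoods $U_i$ on which $h_i(s)<s_i$. Choose continuous functions $\eta_i:\Sigma\to[0,1]$ that vanish off $U_i$ and satisfy $\eta_i(e_i)=1$. With $e_{m+1}=e_1$, set

$$g=\Big(1-\sum_i\eta_i\Big)h+\sum_i\eta_i\,e_{i+1}.$$

We have $g_i(s)\le h_i(s)<s_i$ on $U_i$, and $g=h$ outside these sets, so $g$ has no fixed point. On the other hand, the iterates starting at $E(e_1)$ cycle through all vertices of $E(\Sigma)$. Thus $T(M)\subset M=E(\Sigma)=\overline{\mathrm{co}}\;T(L)$, and A1 holds. Theorem 3.4, or [4, Theorem 4.5], now yields a fixed point of $g$, a contradiction. Every proof of the theorem therefore has to use or reprove Brouwer's theorem.
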